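# The query cost of measuring rarely in Pauli channel estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalues of an $n$-qubit Pauli channel can be estimated to error $\varepsilon$ from $\tilde O(2^n/\varepsilon^2)$ queries by measuring after every query. Chen and Gong showed that a few ancilla qubits and long chains of queries reduce the number of measurements to $\mathrm{poly}(n,1/\varepsilon)$, but their protocol makes about $4^n$ queries. We ask whether saving measurements must cost queries, and show that it must. Every protocol with $k$ ancillas, $N$ queries and $T$ measurements satisfies
$$N+2^nT=\Omega(2^{2n-k}/\varepsilon^2).$$
Two ancillas attain this bound up to $\mathrm{poly}(n)$ factors, with $O(n^2/\varepsilon^2)$ measurements. One ancilla does not. With a single qubit, detecting one nonzero eigenvalue takes $\Theta((8^n/T+4^n)/\varepsilon^2)$ queries for every $T\le c\,2^n/\varepsilon^2$.

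## 1 Introduction

A protocol for learning a noise channel spends two resources: queries to the channel, and measurements whose outcomes reach the experimenter. The standard protocols for Pauli channels measure after each query, so the two counts agree. They estimate all eigenvalues to error $\varepsilon$ with $O(n2^n/\varepsilon^2)$ queries and no ancillas, or with $O(n2^{n-k}/\varepsilon^2)$ queries and $k\le n$ ancillas [2, 3].

Chen and Gong [1] separated the two resources. Their protocol *concatenates* many queries, with data-processing channels in between, before each measurement. It uses $O(\log n/\varepsilon^2)$ ancillas and only $\tilde O(n^2/\varepsilon^2)$ measurements. They also proved that $\Omega(2^{(n-k)/3})$ queries remain necessary.

Their protocol, however, visits the $4^n$ Pauli strings one at a time, whereas a single stabilizer measurement informs on $2^n$ of them. So it makes quadratically more queries than a protocol with no memory at all. The known query lower bounds cannot explain this, since they hold however often one measures. This raises the question:

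*Must a protocol that makes few measurements make more queries, and if so, how many more?*

Our main result is that a query is worth only a $2^{-n}$ fraction of a measurement, for every size of memory.

**Theorem 1** (Informal, see Theorem 6). *Any adaptive, concatenating protocol that estimates the eigenvalues to error $\varepsilon$ with $k$ ancillas, $N$ queries and $T$ measurements has $N+2^nT=\Omega(2^{2n-k}/\varepsilon^2)$.*

Thus the $4^n$ in [1] is optimal for constant $\varepsilon$, up to polynomial factors. Even with $0.99n$ ancillas, polynomially many measurements force $\Omega(2^{1.01n})$ queries. That is exponentially more than the ancilla-free protocol makes.

For small memories the bound is attained in both $n$ and $\varepsilon$.

**Theorem 2** (Informal, see Theorem 5). *Two ancillas suffice to estimate all eigenvalues with $O(n^2/\varepsilon^2)$ measurements and $\tilde O(4^n/\varepsilon^2)$ queries in total.*

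In query bounds, a tilde hides $\mathrm{poly}(n)$ factors. For $2\le k=O(\log n)$, these two theorems and [2] show that the tradeoff is a single step. The optimal number of queries is
$$\tilde\Theta(4^n/\varepsilon^2)\ \text{ for }\ Cn^2\le \varepsilon^2T\le c\,2^{n-k},\qquad \tilde\Theta(2^n/\varepsilon^2)\ \text{ for }\ \varepsilon^2T\ge Cn2^{n-k}.$$

A single ancilla behaves differently. Here we determine the tradeoff up to constants for *spike detection*, the task of deciding whether the channel is completely depolarizing or has one nontrivial eigenvalue $\varepsilon$.

**Theorem 3** (Informal, see Theorems 4 and 7). *With one ancilla qubit and $T\le c\,2^n/\varepsilon^2$ measurements, spike detection takes $\Theta((8^n/T+4^n)/\varepsilon^2)$ queries. With one classical bit instead, it takes $\Omega(2^n/\varepsilon)$ measurements, however many queries are made.*

| Memory | Queries for spike detection with $\mathrm{poly}(n)$ measurements, small constant $\varepsilon$ |
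|---|---|
| None [1, 2, 4], or one classical bit | No number suffices |
| One qubit | $\tilde\Theta(8^n)$ |
| $2\le k=O(\log n)$ qubits | $\tilde\Theta(4^n)$ |
| $k\le0.99n$ qubits | $\Omega(2^{2n-k})$ |

### 1.1 Related works

**Pauli channels.** Without ancillas, $\Omega(2^n/\varepsilon^2)$ measurements are necessary [1, 4]. With $k$ ancillas, Kim and Oh [5] proved an $\Omega(2^{n-k}/\varepsilon^2)$ bound for protocols that do not concatenate. Since $T\le N$, Theorem 1 recovers it.

Wang et al. [6] reduced the memory in [1] to a constant number of qubits, using weakly driven quantum walks. Our protocols also store a bias in small rotations of a qubit, an idea that appears earlier in Aaronson and Drucker [7]. The flag register and the reduction to online learning follow [1]. The point of Theorem 2 is its query count: the analysis in [1] gives a total of $\tilde O(4^n/\varepsilon^4)$.

**Bounded memory.** Tao and Shen [8] proved that estimating all Pauli expectations of a *state* with $k$ qubits of persistent memory needs $\Omega(2^{n-k}/\varepsilon^2)$ copies. We borrow their method of backward induction on an operator inverse, including the split of each step's loss into a fresh part and a low-rank correction. Measurements are free in their model. Our additions are a bound on the loss by the dimension that survives a step, and a way to cut concatenated queries into such steps.

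Bounds in terms of the number of outcomes of a classical or quantum measurement appear in [9, 10]. Memory–sample bounds for parity learning [11, 12] are related in spirit, but do not treat learners that can write to an unbounded classical record at a price.

### 1.2 Outlook

Two gaps remain. We do not know whether the factor $2^{-k}$ in Theorem 1 can be attained when $k$ is large and $T$ is small. For $k=o(n)$ the exponent is nevertheless settled. Also, the one-qubit lower bound applies to full estimation, but our matching protocol solves only spike detection.

### 1.3 Roadmap

Section 2 gives the ideas and Section 3 fixes the model. Sections 4 and 5 contain the protocols for one and two ancillas. Sections 6 and 7 prove the lower bounds.

## 2 Overview of techniques

**Protocols.** One qubit can add up, in its phase, a statistic over many stabilizer groups. The noise adds up too, so each group must be sampled for longer, and this leads to $8^n$ queries. With two qubits, one level can hold a flag while the others are reset after every test. To avoid rescanning all Pauli strings after each update of the online learner, we scan them once, in batches, and fix each estimate as soon as it is certified.

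**The general lower bound.** A Pauli channel applies a classical random error. We show that a stretch of computation driven by such errors makes progress, summed over all spikes, proportional to its input and output dimensions. A weak spike channel can be viewed as erasing the system half of the time. Cutting at the erasures leaves short stretches that begin and end in dimension $2^k$. Only a stretch next to a measurement sees dimension $2^{n+k}$.

**One qubit.** A qubit observable has only two eigenvalues. When it is pulled back through the protocol, any coupling to the system narrows the gap between them. Each round therefore has a constant budget of coupling, however long it is.

## 3 Preliminaries

### 3.1 Problem description

Let $d=2^n$ and $D=2^k$ be the dimensions of the system $S$ and the memory $M$. Index the Hermitian Pauli strings $P_a$ by $a\in\mathbb Z_2^{2n}$. Let $\chi_a(x)=\pm1$ according to whether $P_a$ and $P_x$ commute or anticommute. The Pauli channel $\Lambda(\rho)=\sum_xp_xP_x\rho P_x$ has eigenvalues $\lambda_a=\sum_xp_x\chi_a(x)$. For $a\ne0$, define
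$$\Lambda_{\rm dep}(\rho)=\frac{I\operatorname{Tr}\rho}{d},\qquad \Lambda_{a,\varepsilon}(\rho)=\frac{I\operatorname{Tr}\rho+\varepsilon P_a\operatorname{Tr}(P_a\rho)}{d}.$$
Their error rates are $1/d^2$ and $(1+\varepsilon\chi_a(x))/d^2$.

**Problem 1** (Estimation). Output $\hat\lambda$ with $\max_a|\hat\lambda_a-\lambda_a|\le\varepsilon$.

**Problem 2** (Spike detection). Decide whether $\Lambda=\Lambda_{\rm dep}$ or $\Lambda=\Lambda_{a,\varepsilon}$ for some $a\neq0$.

We require success probability $2/3$ on every input. A protocol for Problem 1 solves Problem 2 with parameter $3\varepsilon$, so lower bounds for the latter transfer to the former.

The model is that of [1]. A *round* prepares a state of $SM$, alternates queries $\Lambda\otimes\mathrm{id}$ with arbitrary channels on $SM$, and follows its last query by a POVM with finitely many outcomes. The round may depend on earlier outcomes and on classical coins. The numbers $T$ and $N$ are worst-case bounds on the total numbers of measurements and queries.

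Our protocols use *unrecorded samples*, a form of the control channels of [1]. We prepare a state of $S$ and query $\Lambda$. The next data-processing channel measures $S$, applies to $M$ a unitary that depends on the result $y$, and discards $y$. This costs one query and no measurement.

### 3.2 Identities on Pauli matrices

For an operator $Z$ on $SM$, write $Z_b=\operatorname{Tr}_S[(P_b\otimes I)Z]$. Orthogonality of the Pauli strings gives
$$\sum_b\|Z_b\|_2^2=d\,\|Z\|_2^2.\tag{1}$$

The nonidentity Pauli strings split into $d+1$ classes, each consisting of $d-1$ commuting strings [13]. Let $\psi_i$ be a common eigenvector of class $i$. Every pure state has $\sum_{a\ne0}\langle P_a\rangle^2=d-1$, so $\langle\psi_i|P_a|\psi_i\rangle=0$ outside the class. Therefore
$$\langle\psi_i|\Lambda_{a,\varepsilon}(|\psi_i\rangle\langle\psi_i|)|\psi_i\rangle=\frac{1+\varepsilon\mathbf 1[a\in\text{class }i]}{d}.\tag{2}$$

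## 4 Pauli spike detection using one ancilla

**Theorem 4.** *For all $0<\varepsilon\le1$ and $T\ge1$, Problem 2 can be solved with one ancilla qubit, at most $T$ measurements and $O((8^n/T+4^n)/\varepsilon^2)$ queries.*

*Proof.* We first test a *bundle* of at most $g$ classes in one round. Start the ancilla in $|+\rangle$ and put $L=\lceil50gd/\varepsilon^2\rceil$. For each class $i$ in the bundle, take $L$ unrecorded samples with input $\psi_i$, where $y\in\{0,1\}$ indicates that the output is found in $\psi_i$. Each sample advances the phase of $|1\rangle$ by $\pi d(y-1/d)/(L\varepsilon)$. Finally, measure in the basis $|\pm\rangle$ and call the outcome $-$ an *alarm*.

By (2), the total phase $\varphi$ has mean $\pi$ if the bundle contains the spike, and mean $0$ otherwise. Each $y$ has variance at most $2/d$, so
$$\operatorname{Var}\varphi\le\Big(\frac{\pi d}{L\varepsilon}\Big)^2\frac{2gL}{d}\le\frac{2\pi^2}{50}.$$
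The test errs with probability $\mathbb E\sin^2((\varphi-\mathbb E\varphi)/2)\le\operatorname{Var}\varphi/4<1/10$.

If $T<5$, run this test once on all the classes. Otherwise, split them into $B=\min(\lfloor T/5\rfloor,d+1)$ bundles of size at most $g=\lceil(d+1)/B\rceil$. Test a bundle repeatedly until its non-alarms outnumber its alarms, then dismiss it and move to the next. Answer "depolarizing" if all bundles are dismissed within $5B$ rounds, and "spike" otherwise.

These are biased random walks. A bundle without the spike is dismissed after at most $5/4$ rounds in expectation, so by Markov's inequality the error on $\Lambda_{\rm dep}$ is at most $1/4$. A bundle containing the spike is ever dismissed with probability at most $1/9$. The number of queries is at most $5BgL=O(d^3/(B\varepsilon^2))$. ∎

## 5 Pauli channel estimation using two ancillas

**Theorem 5.** *For $2^{-n}\le\varepsilon\le1$, Problem 1 can be solved with two ancilla qubits, $O(n^2/\varepsilon^2)$ measurements and $O(n^74^n/\varepsilon^2)$ queries.*

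### 5.1 Testing one eigenvalue

Name an orthonormal basis of the memory $|0\rangle,|1\rangle,|\mathrm{out}\rangle,|\mathrm{flag}\rangle$, and let $|\pm\rangle=(|0\rangle\pm|1\rangle)/\sqrt2$.

**Lemma 1** (Point test). *Let $a\neq0$, $v\in\mathbb R$, $0<\Delta\le1$ and $r\in\mathbb N$. There is a randomized routine with $O(r^2/\Delta^2)$ queries and no measurement that fixes $|\mathrm{flag}\rangle$ and sends $|+\rangle$ to a mixture of $|+\rangle$ and $|\mathrm{flag}\rangle$. The probability of raising the flag is*

- *at least $1/2$ if $|\lambda_a-v|\le\Delta/\sqrt r$;*
- *at most $2^{-r/2}$ if $|\lambda_a-v|\ge4\Delta$.*

*Proof.* Let $L=\lceil r/\Delta^2\rceil$. Perform the following trial $r$ times, each with its own standard Gaussian coin $u$.

1. Take $L$ unrecorded samples $y=\pm1$ of $P_a$ on the input $(I+P_a)/d$, so that $\mathbb Ey=\lambda_a$. Each sample multiplies $|1\rangle$ by $e^{iu(y-v)/(L\Delta)}$.
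2. Dephase in the basis $|+\rangle,|-\rangle,|\mathrm{out}\rangle,|\mathrm{flag}\rangle$, and send $|-\rangle$ to $|\mathrm{out}\rangle$.

After the last trial, send $|+\rangle$ to $|\mathrm{flag}\rangle$ and $|\mathrm{out}\rangle$ to $|+\rangle$, leaving $|\mathrm{flag}\rangle$ fixed.

Let $\bar y$ be the mean of the samples in a trial. The state $|+\rangle$ survives the trial with probability
$$q=\mathbb E\cos^2\frac{u(\bar y-v)}{2\Delta}=\frac12+\frac12\,\mathbb E\,e^{-(\bar y-v)^2/(2\Delta^2)},$$
and the flag is raised with probability $q^r$.

In the first case, $1-q\le((\lambda_a-v)^2+1/L)/(4\Delta^2)\le1/(2r)$, so $q^r\ge1/2$. In the second, Chebyshev's inequality gives $|\bar y-v|\ge2\Delta$ with probability at least $3/4$. Hence $q\le(1+1/4+e^{-2})/2<2^{-1/2}$. ∎

Running this test twice for every $a$, with $v=\varepsilon$, $\Delta=\varepsilon/4$ and $r=4n+6$, already solves Problem 2 with one measurement and $O(n^24^n/\varepsilon^2)$ queries.

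### 5.2 Testing a set of eigenvalues

Fix a hypothesis $\mu$ with entries in $[-1,1]$. For a *signed index* $(a,s)$, with $a\ne0$ and $s=\pm1$, define its error $e(a,s)=s(\lambda_a-\mu_a)\le2$. Put $\eta=\varepsilon/(4n+4)$.

**Lemma 2** (Set test). *Let $\varepsilon\ge2^{-n}$ and $\theta\ge0$, and let $B$ be a set of signed indices. There is a single round with $O(|B|n^{5.5}/\varepsilon^2)$ queries that, except with probability $2^{-20n}$,*

- *reports a flag if some element of $B$ has error at least $\theta+\eta$;*
- *reports no flag if all elements of $B$ have error at most $\theta$.*

*Proof.* Let $r=Cn$ for a large integer constant $C$. Use the scales $\Delta_j=\frac\eta4(1+\frac1{4\sqrt r})^j$, for those $j\ge0$ with $\Delta_j\le1/2$. There are $J=O(n\sqrt r)$ of them. For each $(a,s)\in B$ and each scale, run the point test $r$ times with $\Delta=\Delta_j$ and $v=\mu_a+s(\theta+4\Delta_j)$. Then measure the flag.

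If $e(a,s)\ge\theta+\eta$, some scale has $4\Delta_j\le e(a,s)-\theta<4\Delta_j+\Delta_j/\sqrt r$. At that scale $|\lambda_a-v|\le\Delta_j/\sqrt r$, so the flag stays down with probability at most $2^{-r}$.

If all errors are at most $\theta$, every point test has $|\lambda_a-v|\ge4\Delta_j$. The flag is then raised with probability at most $2\cdot4^nJr2^{-r/2}$.

Both bounds are below $2^{-20n}$ for large $C$. Each element costs $O(r^3\sum_j\Delta_j^{-2})=O(r^{3.5}/\eta^2)$ queries. ∎

### 5.3 Proof of Theorem 5

Maintain a distribution $\hat p$ on $\mathbb Z_2^{2n}$, initially uniform, and let $\mu_a=\sum_x\hat p_x\chi_a(x)$. Put $m=\lceil12n/\varepsilon^2\rceil$. Split the nonzero indices into at most $m$ batches of size at most $b=\lceil4^n/m\rceil$, and process each batch as follows.

1. Run the set test on the signed indices of the batch, with $\theta=\varepsilon-\eta$. If there is no flag, output $\hat\lambda_a=\mu_a$ for every $a$ in the batch and go to the next batch.
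2. Otherwise, bisect the set until one element $(a,s)$ remains. At the $i$-th halving, test the smaller half with $\theta=\varepsilon-(i+1)\eta$. Keep that half if there is a flag, and the other half if not.
3. Multiply $\hat p_x$ by $e^{\varepsilon s\chi_a(x)/2}$, normalize, and return to step 1 on the same batch.

Abort if step 3 is reached $m$ times in total.

*Cost.* There are at most $2m$ batch tests and $m$ bisections, each with at most $2n+1$ halvings. Hence $T\le m(2n+3)$. The sets tested during one bisection have total size at most $2b$. So all tested sets together have size at most $6mb\le6(4^n+m)=O(n4^n)$, and Lemma 2 gives the query bound.

*Correctness.* By a union bound, with probability at least $2/3$ no set test violates its guarantee. Assume this. Every estimate output in step 1 is then accurate to $\varepsilon$.

Before the $i$-th halving, the current set contains an element of error greater than $\varepsilon-i\eta$. This holds for $i=1$ because of the flag in step 1. If the $i$-th test flags, the tested half contains an error greater than $\varepsilon-(i+1)\eta$. If it does not, all errors in that half are below $\varepsilon-i\eta$, so the element lies in the other half. Thus the final element has $e(a,s)>\varepsilon-(2n+2)\eta=\varepsilon/2$.

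The rest is the usual multiplicative weights argument [14]. By Hoeffding's lemma, step 3 lowers $\mathrm{KL}(p\|\hat p)$ by
$$\frac\varepsilon2s\lambda_a-\ln\sum_x\hat p_xe^{\varepsilon s\chi_a(x)/2}\ge\frac\varepsilon2e(a,s)-\frac{\varepsilon^2}8>\frac{\varepsilon^2}8.$$
The divergence is initially at most $2n\ln2$. So there are fewer than $m$ updates, and the protocol does not abort. ∎

## 6 Lower bound on queries and measurements with bounded quantum memory

In this section we allow a stronger model. After each query, the protocol applies to $SM$ either a channel or a *measurement*, meaning any finite instrument whose outcome is recorded. The post-measurement state may be kept.

**Theorem 6.** *Let $0<\varepsilon\le1/8$. Any such protocol that solves Problem 2 with $k$ ancillas, $N$ queries and $T$ measurements satisfies*
$$N+2^nT\ge\frac{2^{2n-k}}{272\,\varepsilon^2}.$$

### 6.1 Progress is bounded by dimension

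We write $\Phi^*$ for the adjoint of a channel $\Phi$.

**Lemma 3.** *Let $x$ be uniform on a finite set $\Omega$, and let $\Phi_x$ be channels from dimension $D_1$ to dimension $D_2$. Let $\ell_a=1+f_a$ be finitely many real functions on $\Omega$ with*
$$\ell_a\ge\kappa>0,\qquad\mathbb Ef_a=0,\qquad\mathbb Ef_af_b=\beta\,\mathbf 1[a=b].$$
*Put $\bar\Phi=\mathbb E\,\Phi_x$ and $\bar\Phi_a=\mathbb E\,\ell_a(x)\Phi_x$. Then for any output operators $G_a\succeq I$,*
$$\sum_a\Big[\bar\Phi_a^*(G_a)^{-1}-\bar\Phi^*(G_a^{-1})\Big]\preceq\frac{\beta(D_1+D_2)}{4\kappa}\,I.$$

*Proof.* Let $V_x$ be Stinespring isometries of the $\Phi_x$, and set $V=|\Omega|^{-1/2}\sum_xV_x\otimes|x\rangle$. View $\ell_a$ and $f_a$ as diagonal operators on the last register. They commute with output operators $G$, and
$$V^\dagger f_aV=0,\qquad V^\dagger GV=\bar\Phi^*(G),\qquad V^\dagger\ell_aGV=\bar\Phi_a^*(G).$$

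Fix a unit input vector $\psi$, and let $\delta_a$ be the expectation of the $a$-th summand in $\psi$. Define
$$\Psi=V\psi,\qquad\phi_a=\bar\Phi_a^*(G_a)^{-1}\psi,\qquad\xi_a=G_a^{-1}\Psi-V\phi_a.$$
Expanding, and using $V^\dagger\ell_aV=I$, gives
$$\langle\xi_a|\ell_aG_a|\xi_a\rangle=\langle\Psi|\ell_aG_a^{-1}|\Psi\rangle-\langle\psi|\phi_a\rangle.$$
Since $V^\dagger f_aV=0$, we also have $\langle f_a\Psi|\xi_a\rangle=\langle\Psi|f_aG_a^{-1}|\Psi\rangle$. Therefore
$$\delta_a=\langle\psi|\phi_a\rangle-\langle\Psi|G_a^{-1}|\Psi\rangle=\langle f_a\Psi|\xi_a\rangle-\langle\xi_a|\ell_aG_a|\xi_a\rangle.$$

Let $\Pi_1$ project onto the subspace $\{F\Psi:F\text{ an output operator}\}$. Let $\Pi$ project onto the sum of this subspace and the range of $V$. Neither projector depends on $a$, and $\Pi\xi_a=\xi_a$. As $\ell_aG_a\succeq\kappa I$,
$$\delta_a\le\|\Pi f_a\Psi\|\,\|\xi_a\|-\kappa\|\xi_a\|^2\le\frac{\|\Pi f_a\Psi\|^2}{4\kappa}.\tag{3}$$

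The vectors $f_a\Psi$ are orthogonal with squared norm $\beta$, and the projector $\Pi-\Pi_1$ has rank at most $D_1$. Hence
$$\sum_a\|(\Pi-\Pi_1)f_a\Psi\|^2\le\beta D_1.\tag{4}$$

To handle $\Pi_1$, let $\tau_x=\Phi_x(|\psi\rangle\langle\psi|)$ and diagonalize $\mathbb E\tau_x=\sum_jt_j|j\rangle\langle j|$. The vectors $t_j^{-1/2}|i\rangle\langle j|\,\Psi$ with $t_j>0$ form an orthonormal basis of the range of $\Pi_1$. Bessel's inequality for the functions $f_a$, followed by $\tau_x^2\preceq\tau_x$, gives
$$\sum_a\|\Pi_1f_a\Psi\|^2=\sum_{i,\ j:t_j>0}\frac1{t_j}\sum_a\big|\mathbb E\,f_a(x)\langle j|\tau_x|i\rangle\big|^2\le\beta\sum_{j:t_j>0}\frac{\mathbb E\langle j|\tau_x^2|j\rangle}{t_j}\le\beta D_2.\tag{5}$$
Sum (3) over $a$ and apply (4) and (5). ∎

With $f=0$, the lemma gives the familiar inequality $\Phi^*(G)^{-1}\preceq\Phi^*(G^{-1})$. This applies also to instruments, viewed as channels with a classical output register.

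### 6.2 Proof of Theorem 6

**Cutting the protocol.** We have $\Lambda_{a,\varepsilon}=\frac12\Lambda_{\rm dep}+\frac12\Lambda_{a,2\varepsilon}$. So draw a uniform pattern $z\in\{0,1\}^N$, hidden from the protocol. If $z_t=0$, query $t$ is *erased*: it discards $S$ and then prepares $I/d$. If $z_t=1$, it is *live*: it applies $\Lambda_{a,2\varepsilon}$ under spike $a$, and $\Lambda_{\rm dep}$ under the null hypothesis. Under the null, the measurement record is independent of $z$.

Fix $z$ and the protocol's coins. Cut the computation at the following places:

- at the start, where the dimension is $1$;
- inside each erased query, just after $S$ is discarded, where the dimension is $D$;
- just before and just after each measurement, where the dimension is $dD$.

Between consecutive cuts lies either a measurement or a *segment*. A segment consists of $j\ge0$ consecutive live queries, together with channels determined by the record so far.

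Given the Pauli errors $x=(x_1,\dots,x_j)$ of its queries, a segment is a channel $\Phi_x$. These errors are uniform under the null, and have density $\ell_a(x)=\prod_i(1+2\varepsilon\chi_a(x_i))$ under spike $a$. By orthogonality of characters, Lemma 3 applies with $\beta=(1+4\varepsilon^2)^j-1$ and $\kappa=(1-2\varepsilon)^j$. Write $c_j=\beta/\kappa$. Then $c_0=0$, and since $\varepsilon\le1/8$,
$$\sum_{j\ge1}2^{-j}c_j\le4\varepsilon^2\sum_{j\ge1}j\Big(\frac{17}{24}\Big)^j\le34\varepsilon^2.\tag{6}$$

**The potential.** Let $h$ denote a cut together with the record leading to it. Let $\sigma_h$ be the unnormalized state there under the null, so that $\operatorname{Tr}\sigma_h$ is the null probability of that record. Let $E_{a,h}$ be the effect operator for the event that the rest of the protocol, run under spike $a$, answers "depolarizing". Define
$$W_h=\sum_{a\ne0}\operatorname{Tr}\big[\sigma_h(I+E_{a,h})^{-1}\big].$$
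By Lemma 3, $W$ drops across a segment by at most $\frac14c_j(D_1+D_2)\operatorname{Tr}\sigma_h$. Across a measurement, its sum over the outcomes is at least its previous value.

Let $q_a$ and $q_0$ be the probabilities of answering "depolarizing" under spike $a$ and under the null, for the fixed $z$ and coins. At the start, $W=\sum_{a\neq0}(1+q_a)^{-1}$. Summed over the final records, $W$ equals $(d^2-1)(1-q_0/2)$. Telescoping gives
$$\sum_{a\ne0}\Big(\frac1{1+q_a}-1+\frac{q_0}2\Big)\le\frac14\,\mathbb E_{\rm null}\sum_{\rm segments}c_j(D_1+D_2).\tag{7}$$

**Averaging.** Average (7) over $z$ and the coins. We have $\mathbb Eq_a\le1/3$ and $\mathbb Eq_0\ge2/3$. By Jensen's inequality, the left side averages to at least $(d^2-1)/12\ge d^2/16$.

For the right side, fix the coins and the null record. This fixes the positions of the measurements and leaves $z$ uniform. Charge $c_jD_1$ to the first query of each segment and $c_jD_2$ to its last query.

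A given query begins a segment of length $j$ with probability at most $2^{-j}$. That segment has $D_1\le D$ unless the query directly follows a measurement, in which case $D_1=dD$. At most $T$ queries directly follow a measurement. The same reasoning applies to last queries and $D_2$. By (6), the right side of (7) averages to at most
$$\tfrac14\cdot2\cdot34\varepsilon^2(ND+TdD)=17\varepsilon^2D(N+dT).$$
Therefore $N+dT\ge d^2/(272D\varepsilon^2)$. ∎

## 7 Lower bound with a single ancilla

We return to the rounds of Section 3. The ancilla is a *classical bit* if it is dephased in a fixed basis at every query.

**Theorem 7.** *Let $0<\varepsilon\le1/8$ and $T\le2^n/(1088\varepsilon^2)$. Any protocol that solves Problem 2 with one ancilla qubit and $T$ measurements makes $\Omega((8^n/T+4^n)/\varepsilon^2)$ queries. Any protocol that solves it with one classical bit makes at least $2^n/(192\varepsilon)$ measurements.*

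The main step is a bound for one round.

**Lemma 4.** *Consider a round with one ancilla qubit and $L$ queries. Let $\nu_0$ and $\nu_a$ be its outcome distributions under $\Lambda_{\rm dep}$ and $\Lambda_{a,\varepsilon}$, where $\varepsilon\le1/2$. Then*
$$\sum_{a\ne0}\mathrm{TV}(\nu_a,\nu_0)\le36\varepsilon\sqrt{dL}+12\varepsilon d.$$
*If the ancilla is a classical bit, the sum is at most $48\varepsilon d$.*

*Proof.* Let $\omega_t^a$ be the state entering query $t$ under spike $a$. Put $\rho_t^a=\operatorname{Tr}_S\omega_t^a$ and $X_t^a=\operatorname{Tr}_S[(P_a\otimes I)\omega_t^a]$. Let $\sigma_t$ be the ancilla state under the null. If $\mathcal C_t$ is the channel following query $t$, then
$$\omega_{t+1}^a=\mathcal C_t\Big(\frac{I\otimes\rho_t^a+\varepsilon P_a\otimes X_t^a}{d}\Big).\tag{8}$$

*Step 1: a query probes few spikes.* We claim that
$$R_t:=\Big(\sum_{a\ne0}\|X_t^a\|_1^2\Big)^{1/2}\le12\sqrt d.\tag{9}$$
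On a qubit, $\|\cdot\|_1\le\sqrt2\|\cdot\|_2$. So by (1), any $Z$ with $\|Z\|_1\le1$ has $\sum_a\|Z_a\|_1^2\le2d$. In particular, $R_1\le\sqrt{2d}$.

Expand $\rho_t^a=\sum_{i=0}^3c_i^aQ_i/2$ in the one-qubit Pauli matrices, with $|c_i^a|\le1$. The operators $Z^{(i)}=\mathcal C_t(I\otimes Q_i/(2d))$ have trace norm at most $1$ and do not depend on $a$. By (8) and contractivity of the trace norm,
$$\|X_{t+1}^a\|_1\le\sum_{i=0}^3\|Z_a^{(i)}\|_1+\varepsilon\|X_t^a\|_1.$$
Thus $R_{t+1}\le4\sqrt{2d}+R_t/2$, which proves (9).

*Step 2: the coupling has a fixed budget.* Take $G_L\in\{Q_1,Q_2,Q_3\}$. For $t=L-1,\dots,1$, define
$$H_t=\mathcal C_t^*(I\otimes G_{t+1})=\sum_bP_b\otimes A_{t,b},\qquad G_t=A_{t,0},\qquad\alpha_t^2=\sum_{b\ne0}\|A_{t,b}\|_2^2.$$
Let $w_t$ be the gap between the two eigenvalues of $G_t$, so that $w_L=2$.

Adding a multiple of $I$ to $G_{t+1}$ changes neither $\alpha_t$ nor $w_t$. To bound $\alpha_t$, we may therefore assume $0\preceq G_{t+1}\preceq wI$, where $w=w_{t+1}$. Then $0\preceq H_t\preceq wI$, and the eigenvalues $\gamma_-\le\gamma_+$ of $G_t$ lie in $[0,w]$. The inequality $\operatorname{Tr}H_t^2\le w\operatorname{Tr}H_t$ yields
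$$\alpha_t^2\le\gamma_-(w-\gamma_-)+\gamma_+(w-\gamma_+)\le w(\gamma_-+w-\gamma_+)=w_{t+1}(w_{t+1}-w_t).$$
Since every $w_t\le2$, this telescopes to $\sum_t\alpha_t^2\le4$. Hence
$$\sum_t\alpha_t\le2\sqrt L.\tag{10}$$

For a classical bit, absorb each dephasing into the operation that follows the query. Then $H_t$ is block diagonal, with blocks $H_\pm$ on $S$ of trace $d\gamma_\pm$. Any $K\succeq0$ on $S$ satisfies
$$\sum_b\big(\operatorname{Tr}(P_bK)/d\big)^2=\operatorname{Tr}K^2/d\le(\operatorname{Tr}K)^2/d.$$
Apply this to $H_-$ and to $wI-H_+$. It gives $\alpha_t\le\sqrt d\,(\gamma_-+w-\gamma_+)=\sqrt d\,(w_{t+1}-w_t)$, and hence
$$\sum_t\alpha_t\le2\sqrt d.\tag{11}$$

*Step 3: the final state.* By (8),
$$\operatorname{Tr}(G_{t+1}\rho_{t+1}^a)=\operatorname{Tr}(G_t\rho_t^a)+\varepsilon\operatorname{Tr}(A_{t,a}X_t^a).$$
The same identity without the last term holds for $\sigma_t$, and $\rho_1^a=\sigma_1$. So (9) and Cauchy–Schwarz give
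$$\sum_{a\ne0}\big|\operatorname{Tr}G_L(\rho_L^a-\sigma_L)\big|\le12\varepsilon\sqrt d\sum_t\alpha_t.$$
A traceless Hermitian qubit operator $Y$ has $\|Y\|_1\le\sum_{i=1}^3|\operatorname{Tr}Q_iY|$. Summing over the three choices of $G_L$ and using (10),
$$\sum_{a\ne0}\tfrac12\|\rho_L^a-\sigma_L\|_1\le36\varepsilon\sqrt{dL}.\tag{12}$$
For a classical bit, (11) gives $36\varepsilon d$ instead.

The final POVM $\{E^{(j)}\}$ acts on $(I\otimes\rho_L^a+\varepsilon P_a\otimes X_L^a)/d$ under spike $a$, and on $I\otimes\sigma_L/d$ under the null. The difference between the ancilla states contributes at most (12) to the summed total variation distance. By (1), (9) and Cauchy–Schwarz, the remaining term contributes at most
$$\frac\varepsilon{2d}\sum_j\sum_{a\ne0}\big|\operatorname{Tr}(E_a^{(j)}X_L^a)\big|\le\frac\varepsilon{2d}\sum_j12d\operatorname{Tr}E^{(j)}=12\varepsilon d.$$
Adding the two contributions proves both bounds. ∎

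*Proof of Theorem 7.* Couple the runs under the null and under spike $a$, round by round, until their outcomes first differ. The total variation distance between the records is then at most the null expectation of the sum of the per-round distances. Correctness requires this distance to be at least $1/3$ for each $a$.

Average over $a$ and apply Lemma 4. The round lengths satisfy $\sum_i\sqrt{L_i}\le\sqrt{NT}$, and $d^2-1\ge3d^2/4$, so
$$\frac13\le48\varepsilon\sqrt{\frac{NT}{d^3}}+\frac{16\varepsilon T}{d}.\tag{13}$$

Theorem 6 with $k=1$ and the assumption on $T$ give $N\ge d^2/(1088\varepsilon^2)$. If $T\le d/(96\varepsilon)$, then (13) also gives $N\ge d^3/(288^2\varepsilon^2T)$. If $T$ is larger, then $d^3/T\le12d^2$, and the first bound suffices. In both cases $N=\Omega((d^3/T+d^2)/\varepsilon^2)$.

For a classical bit, the same coupling gives $1/3\le64\varepsilon T/d$, with no restriction on $T$ or $N$. ∎
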